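# Joint Learning of Linear Dynamical Systems from Short Trajectories: Optimal Rates and a Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $M$ linear time-invariant systems of dimension $d$ whose transition matrices are unknown combinations of $k$ unknown basis matrices. Pooling matters most when the trajectory length $T$ is too short to identify any system alone. For Gaussian noise and operator norms at most $L$, we show that the minimax squared error per system is of order $\min\{d,\ k/T+kd^2/(MT)\}$ for every $T\ge2$. Eigenvalues, Jordan blocks and condition numbers play no role in this rate. The computational cost of attaining it, however, changes abruptly at $L=1$. For $L<1$, a polynomial-time estimator attains the rate up to logarithmic factors. For every $L>1$, assuming subexponential hardness of learning parity with noise, no such estimator exists, even for nilpotent systems and any polynomial number of them. Trajectories of length $O(k)$ then suffice statistically for a small constant error, while efficient estimators can need length $\exp(k^{\Omega(1)})$.

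**Keywords:** Multiple Linear Systems; Short Trajectories; Minimax Rates; Score Matching; Computational Lower Bounds.

## 1 Introduction

Finite-time identification of one linear time-invariant (LTI) system has a well-developed theory [2–4]. Its guarantees require more observations than the dimension $d$ of the state. Panels of economic, genomic or neural time series often provide something else: many related systems, each observed briefly.

Modi, Faradonbeh, Tewari and Michailidis [1] modeled such data by letting $M$ transition matrices share $k$ unknown basis matrices. For non-explosive systems, they bounded the squared error of joint least squares by
$$
\frac{k\log\kappa}{T}+\frac{kd^2\log(\kappa dT)}{MT}, \tag{1}
$$
where $\kappa$ is a condition number of the state covariances. Large Jordan blocks can make $\log\kappa$ of order $d$ or more, an effect they describe as unavoidable. Short trajectories are a main motivation of their model, but (1) requires $T\gtrsim d$. Their analysis also assumes that a non-convex program can be solved. It is thus natural to ask how short the trajectories can be, and whether the answer survives a limit on computation.

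Related work addresses parts of these questions. Multitask regression with independent, isotropic covariates is tractable with fewer than $d$ samples per task [5, 6], while task-dependent covariances remain a challenge [7]. An efficient method for such covariances needs order $d$ samples per task [8]. Empirical risk minimization can use fewer, under mixing assumptions [9]. Short trajectories have also been studied under graph smoothness, with bounds that depend on Gramians [10]. The obstacle for LTI systems is that each unknown matrix generates its own covariates, whose scales can differ exponentially across directions and across systems.

Our contributions, for Gaussian noise and transition matrices of norm at most $L$, are as follows. First, we determine the minimax rate for all $T\ge 2$. Neither the logarithms in (1) nor the condition $T\gtrsim d$ is needed, and explosive systems are allowed. Second, we locate a computational threshold at $L=1$. Below it, the rate is attained in polynomial time up to logarithms. Above it, under a standard cryptographic assumption, efficient estimators gain at most polylogarithmic factors as $T$ grows from $2$ to $\exp((\log d)^\gamma)$. The hard systems have spectral radius zero, and their states grow only transiently, along Jordan chains. So the spectral effects emphasized in [1] do obstruct joint learning, but in this setting the obstruction is computational. Cryptographic barriers are known for Boolean multitask learning [11] and for sparse regression with ill-conditioned designs [12]. We know of no earlier one for joint identification of fully observed linear systems.

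The optimal estimator combines Besag's coding method [13] with Hyvärinen's score matching [14]. Conditioning arguments of this kind appear in one-sample estimation of Ising models [15], and guarantees free of condition numbers are known for Gaussian graphical models [16]. Our analysis replaces nets of the parameter space by a parameter count, and adapts a self-bounding argument from [17]. The hardness proof uses the fact that a parity agrees with a low-degree polynomial on most inputs, as in [18, 19], and a conversion of bits to Gaussians in the spirit of [20]. The new step is to make a family with few basis matrices produce, through its own dynamics, a pseudorandom signal that conceals its coefficients.

Section 2 formulates the problem. Sections 3 and 4 present the statistical and computational results, which are proved in Sections 5–7. Section 8 collects auxiliary inequalities, and Section 9 concludes.

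**Notation.** The transpose of $A$ is $A'$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $x[i]$ for a coordinate, and $[n]=\{1,\dots,n\}$. Positive constants $c,C$ may change between lines. They are universal unless subscripts show their dependence. Symbols introduced in a proof section are local to it.

## 2 Problem Formulation

For each $m\in[M]$, we observe the states $x_m(0),\dots,x_m(T)\in\mathbb R^d$ of
$$
x_m(t+1)=A_mx_m(t)+\eta_m(t+1). \tag{2}
$$
Throughout, $d,T\ge2$ and $1\le k\le\min\{M,d^2\}$.

**Assumption 1.** The vectors $\eta_m(t)$ are independent $N(0,I_d)$, and $x_m(0)=0$.

A known nonsingular noise covariance reduces to this case by a change of coordinates. The assumption is narrower than the martingale noise of [1]. This restricts our upper bounds and strengthens our lower bounds.

**Assumption 2 (Shared Basis).** There are matrices $W_1,\dots,W_k$ and vectors $\beta_m\in\mathbb R^k$ such that, for all $m$,
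$$
A_m=\sum_{i=1}^k\beta_m[i]W_i,\qquad \|A_m\|\le L.
$$

Let $\mathcal A(k,L)$ be the compact set of such collections $\Theta=(A_m)_{m\in[M]}$. The numbers $k$ and $L$ are known. Already $L=2$ admits unit-root Jordan blocks of size $d$ and explosive matrices. No diversity of the $\beta_m$ is required. As in [1], accuracy is measured by
$$
\mathrm{Err}=\frac1M\sum_{m=1}^M\|\widehat A_m-A_m\|_F^2 .
$$

An estimator is *efficient* if it runs in randomized time polynomial in $dMT$, reading the states to polynomially many bits. Our lower bound also covers polynomial-size circuits. It rests on the hardness of learning parity with noise (LPN). For $s\subseteq[n]$ and $a\in\{\pm1\}^n$, put $\chi_s(a)=\prod_{i\in s}a[i]$. For a uniformly random secret $s$, an LPN sample is $(a,\chi_s(a)e)$. Here $a$ is uniform, and $e$ is an independent sign equal to $-1$ with probability $1/4$.

**Assumption 3 (LPN).** There is $\rho\in(1/2,1)$ such that, for all large $n$, no circuit of size $\exp(n^\rho)$ distinguishes independent LPN samples with a common secret from uniform samples with advantage exceeding $\exp(-n^\rho)$.

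This assumption is used in cryptography [22]. The classical attack [21] takes time $\exp(O(n/\log n))$, which is consistent with every $\rho<1$. Only Theorem 3 uses Assumption 3.

## 3 Joint Learning from Short Trajectories

We fit each odd-time state to both of its neighbors. For a candidate matrix $A$, define
$$
s_{m,t}(A)=\big(x_m(t)-Ax_m(t-1)\big)-A'\big(x_m(t+1)-Ax_m(t)\big).
$$
Up to sign, this is the gradient in $x_m(t)$ of the log-density of the trajectory. The estimator is
$$
\widehat\Theta\in\mathop{\rm argmin}_{\Theta\in\mathcal A(k,L)}\mathcal L(\Theta),\qquad
\mathcal L(\Theta)=\sum_{m=1}^M\ \sum_{t<T,\ t\text{ odd}}\Big(\tfrac12\|s_{m,t}(A_m)\|^2-\|A_m\|_F^2\Big). \tag{3}
$$

**Theorem 1 (Minimax rate).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, the estimator (3) satisfies*
$$
\mathrm{Err}\le C(1+L)^6\,\frac{k(M+d^2)+\log(1/\delta)}{MT}. \tag{4}
$$
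*This bound also holds for arbitrary deterministic initial states. Moreover, up to constants depending only on $L$,*
$$
\inf_{\widehat\Theta}\ \sup_{\Theta\in\mathcal A(k,L)}\mathbb E\,\mathrm{Err}\ \asymp\ \min\Big\{d,\ \frac kT+\frac{kd^2}{MT}\Big\}. \tag{5}
$$

The term $k/T$ is the cost of the individual coefficients, and $kd^2/(MT)$ is the cost of the basis. When $M\ge d^2$, a trajectory length of order $k$ gives any prescribed constant accuracy, however large $d$ is. The same rate holds for stable, unit-root and explosive systems, and for collections containing all three.

## 4 Computational Limits of Joint Learning

Problem (3) is non-convex. For strict contractions, an efficient method performs almost as well.

**Theorem 2 (Efficient estimation).** *Let Assumptions 1 and 2 hold, and put $\ell=\log(dMT)$. For every $L$, there is an efficient estimator with*
$$\mathbb E\,\mathrm{Err}\le C_L\,\ell^3\,(k+kd^2/M).$$
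*If $L<1$, there is an efficient estimator with*
$$\mathbb E\,\mathrm{Err}\le C_L\,\ell^5\Big(\frac kT+\frac{kd^2}{MT}\Big).$$

The first estimator reads only $x_m(1)$ and $x_m(2)$. Our main result shows that, for $L>1$, efficient estimators can do little better over a long range of $T$.

**Theorem 3 (Hardness).** *Let Assumptions 1 and 3 hold. Fix $L>1$, $\mu\ge1$, $\nu\in(0,1)$ and $0<\gamma<2-1/\rho$, and put $G=\exp((\log d)^\gamma)$. Let $k,M,T$ depend on $d$ and satisfy*
$$
\log^2d\le k\le d^{1-\nu},\qquad M\le d^\mu,\qquad T\le\min\{kG,\ d^{1-\nu}\}.
$$
*For every efficient estimator and all large $d$, there is $\Theta\in\mathcal A(k,L)$ for which*
$$
\mathbb E\,\mathrm{Err}\ \ge\ c_{L,\mu}\,\frac{k}{\log d+T/G}. \tag{6}
$$
*Every matrix in $\Theta$ is nilpotent, with Jordan blocks of size at most $C_{L,\mu}\log d$.*

Suppose in addition that $M\ge d^2$ and $T\le G$. The three theorems then determine the best worst-case error up to powers of $\log d$:

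| | $L<1$ | $L>1$ |
|---|---|---|
| All estimators | $k/T$ | $k/T$ |
| Efficient estimators | $k/T$ | $k$ |

The gap can also be expressed in trajectory length. The right side of (6) is at least $c_{L,\mu}/2$ throughout the stated range. For $k=\lceil\log^2d\rceil$, an efficient estimator therefore needs $T>kG\ge\exp(ck^{\gamma/2})$ to reach a smaller error. By Theorem 1, $T=O(k)$ suffices statistically. No polynomial number of systems closes this gap.

## 5 Proof of Theorem 1

For the upper bound, replace the norm bound $L$ by $\max\{L,1\}$ in all estimates. Stack the systems into one, with state $x(t)\in\mathbb R^{Md}$ and true block-diagonal matrix $A$. A candidate is a matrix $A(\theta)$ whose entries are quadratic polynomials in
$$\theta=(W_1,\dots,W_k,\beta_1,\dots,\beta_M)\in\mathbb R^p,\qquad p=k(M+d^2).$$
Only feasible $\theta$ are considered. Let $n=\lfloor T/2\rfloor$, and discard $x(T)$ if $T$ is odd. We measure upper tails by
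$$
|Z|_*=\inf\{a>0:\ \mathbb Ee^{Z/a}\le e^p\}, \tag{7}
$$
whose properties are listed in Section 8.

### 5.1 Decomposition of the Loss

Put $Q=I+A'A$, and condition on the even-time states. The trajectory density is proportional to $\exp(-\frac12\sum_t\|x(t+1)-Ax(t)\|^2)$. Completing the square shows that, for odd $t$,
$$
x(t)=Q^{-1}\big(Ax(t-1)+A'x(t+1)\big)+Q^{-1/2}g_t ,
$$
where the $g_t$ are conditionally independent standard Gaussian vectors. Define
$$
\Delta=A(\theta)-A,\qquad H=\big(A(\theta)'A(\theta)-A'A\big)Q^{-1/2},
$$
$$
P_-=HQ^{-1/2}A-\Delta,\qquad P_+=HQ^{-1/2}A'-\Delta',\qquad v_t=P_-x(t-1)+P_+x(t+1).
$$
The stacked scores are $s_t(A)=Q^{1/2}g_t$ and $s_t(A(\theta))=Q^{1/2}g_t+Hg_t+v_t$. Also, $\|A(\theta)\|_F^2-\|A\|_F^2=\operatorname{tr}(Q^{1/2}H)$. Set
$$K=\tfrac12H'H+Q^{1/2}H,\qquad R^2=\sum_{t\text{ odd}}\|v_t\|^2+n\|H\|_F^2 .$$
Expanding (3) around a true parameter $\theta^*$ gives
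$$
\mathcal L(\theta)-\mathcal L(\theta^*)=\tfrac12R^2+\sum_{t\text{ odd}}\langle g_t,(H'+Q^{1/2})v_t\rangle+\sum_{t\text{ odd}}(g_t'Kg_t-\operatorname{tr}K). \tag{8}
$$

### 5.2 Bounding the Error in the Scores

Since $\|H\|\le L^2$ and $\|Q^{1/2}\|\le\sqrt2L$, we have $\|K\|\le3L^4$ and
$$
\sum_t\|(H'+Q^{1/2})v_t\|^2+n\|K\|_F^2\le9L^4R^2 .
$$
Given the even-time states, the coefficients in (8) are polynomials in $\theta$ of degree at most $8$. Apply Lemma 4, with $b=36L^4$, to the negatives of the two sums. Simultaneously for all $\theta$,
$$\mathcal L(\theta)-\mathcal L(\theta^*)\ge \tfrac14R^2-Z_1,\qquad |Z_1|_*\le CL^4.$$
At the minimizer, therefore,
$$
R^2\le4Z_1. \tag{9}
$$

### 5.3 From Scores to Transition Matrices

The noise sequence is an invertible affine function of $(x(1),\dots,x(2n))$, whose linear part has norm at most $2L$. Hence the covariance of this vector is at least $(2L)^{-2}I$. On an enlarged probability space we may write
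$$x(t)=\bar x(t)+\xi(t)/(2L),\qquad 1\le t\le2n,$$
where the $\xi(t)$ are independent standard Gaussian vectors, independent of $\bar x$.

Now condition instead on $\bar x$ and on all $\xi(t)$ with $t\not\equiv2\pmod4$. Let $\mathcal O=\{t<2n:t\equiv1\pmod 4\}$, so that $|\mathcal O|\ge n/2$. For $t\in\mathcal O$,
$$v_t=h_t+P\xi(t+1),\qquad P=P_+/(2L),$$
where $h_t$ is a fixed polynomial map of $\theta$ of degree at most $4$. Because $\|Q^{-1/2}A'\|\le1$, we have $\|P\|\le2L$. Put $S^2=\sum_{t\in\mathcal O}\|h_t\|^2+|\mathcal O|\|P\|_F^2$. Then
$$
\sum_{t\in\mathcal O}\|v_t\|^2=S^2+\sum_{t\in\mathcal O}\langle\xi(t+1),2P'h_t\rangle+\sum_{t\in\mathcal O}\big(\|P\xi(t+1)\|^2-\|P\|_F^2\big).
$$
Here $\|P'P\|\le4L^2$ and $\sum_{t}\|2P'h_t\|^2+|\mathcal O|\|P'P\|_F^2\le16L^2S^2$. Lemma 4, with $b=32L^2$, gives for all $\theta$
$$R^2\ge \tfrac12S^2-Z_2,\qquad |Z_2|_*\le CL^2 .$$

Finally, $\|\Delta\|_F\le\|P_+\|_F+\|H\|_F$ and $n\|P_+\|_F^2\le8L^2S^2$. Thus
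$$n\|\Delta\|_F^2\le34L^2R^2+32L^2Z_2 .$$
By (9) and subadditivity, the minimizer satisfies $\big|n\|\Delta\|_F^2\big|_*\le CL^6$. Since $n\ge T/3$, this proves (4). The value of $x(0)$ was never used. Together with the deterministic bound $\mathrm{Err}\le4L^2d$, it also proves the upper bound in (5).

### 5.4 The Lower Bound

Let $h=\lfloor d/2\rfloor$. Use two state blocks $w,y\in\mathbb R^h$, with $y(t+1)=B_mw(t)+\text{noise}$. All other coordinates are pure noise.

Suppose that $\varepsilon S$ is a $u\times u$ block of $B_m$ shared by $m_0$ systems, where $S$ has independent uniform signs. Reveal all other parameters. Since $\mathbb E\|S\|\le C\sqrt u$ [24], there is $C_1$ with $\mathbb P(\|S\|>C_1\sqrt u)\le1/16$. Take
$$\varepsilon^2=\min\{1/(2m_0T),\ L^2/(C_1^2u)\}.$$
Apply Lemma 5 given $w$ and the other signs. Each sign has mean squared error at least $1-\varepsilon^2m_0T\ge1/2$.

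An estimate of $S$ with entries in $[-1,1]$ has loss at most $4u^2$. Hence, after conditioning the prior on $\|S\|\le C_1\sqrt u$, the Bayes risk for $S$ is still at least $u^2/4$. We obtain a prior on blocks of norm at most $L$ whose risk is at least $c_L\min\{u^2/(m_0T),u\}$. We use independent copies of it in two ways.

First, split the systems into $k$ groups of size at most $2M/k$, and give each group one block with $u=h$. This gives $\mathbb E\,\mathrm{Err}\ge c_L\min\{kd^2/(MT),d\}$.

Second, let each $B_m$ be block diagonal with $j$ private blocks. If $k\le h$, take $u=1$ and $j=k$. Otherwise take $u=\min\{h,\lfloor k/h\rfloor\}$ and $j=\lfloor h/u\rfloor$, so that $ju\ge h/2$ and $ck\le ju^2\le k$. In both cases at most $k$ entries vary, and $\mathbb E\,\mathrm{Err}\ge c_L\min\{k/T,d\}$. The larger of the two bounds proves (5). ∎

## 6 Proof of Theorem 2

View a collection as a $d^2\times M$ matrix, so that $\Theta$ has rank at most $k$. We iterate singular value soft-thresholding [27] on fresh data.

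Suppose we have a current estimate with $\|\widehat A_m\|\le L$. Suppose each system also supplies $n$ fresh independent transitions $(x,x^+)$, with $x\sim N(0,\Gamma_m)$ and $I\preceq\Gamma_m\preceq\kappa I$, where $\kappa\le C_L$. Form
$$
Z_m=\widehat A_m+\frac1{\kappa n}\sum(x^+-\widehat A_mx)x'
=A_m+(\widehat A_m-A_m)(I-\Gamma_m/\kappa)+N_m .
$$
Apply the map $\mathcal S_\lambda$ that replaces each singular value $s$ of $Z$ by $\max\{s-\lambda,0\}$. Then project each resulting $d\times d$ matrix, in Frobenius norm, onto the operator-norm ball of radius $L$.

Given the current estimate, the $N_m$ are independent and centered. For any matrix $U$,
$$\operatorname{Var}\langle U,(x^+-\widehat A_mx)x'\rangle\le(8L^2\kappa^2+\kappa)\|U\|_F^2 .$$
So each column $N_m$ has covariance at most $(C_L/n)I$. By (F1) of Section 8, all entries of $N$ are at most $C_L\ell/\sqrt n$ in magnitude, except with probability $(dMT)^{-3}/2$. Apply (F2) to the outer products of the columns, replacing by zero any column that violates this bound. With probability at least $1-(dMT)^{-3}$,
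$$\|N\|^2\le\lambda^2:=C_L\ell^3(M+d^2)/n .$$

On this event, $\mathcal S_\lambda(\Theta+N)$ has rank at most $k$ and lies within $2\lambda$ of $\Theta$ in operator norm. Both $\mathcal S_\lambda$, which is a proximal map, and the projection are nonexpansive in Frobenius norm. Therefore
$$
\|\widehat\Theta_{\rm new}-\Theta\|_F\le(1-1/\kappa)\|\widehat\Theta-\Theta\|_F+2\sqrt{2k}\,\lambda. \tag{10}
$$
Since $\mathrm{Err}\le4L^2d$ always, events of probability $O((dMT)^{-2})$ do not affect the claimed bounds. One update from $\widehat\Theta=0$ with the pairs $(x_m(1),x_m(2))$ has $n=\kappa=1$. This proves the first claim.

For $L<1$, take $\kappa=1/(1-L^2)$ and $h=\lceil C_L\ell\rceil$. Retain the transitions starting at times $j(h+1)-1$, for $j\ge1$. Compare them with independent transitions having $\Gamma_m=\sum_{i<h}A_m^i(A_m^i)'$. By the Markov property and the chain rule, the Kullback–Leibler (KL) divergence is at most $\kappa dMTL^{2h}$. For large $C_L$, the total variation distance is thus at most $(dMT)^{-2}$.

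Run $h$ updates from zero, each with $n=\lfloor T/(h(h+1))\rfloor$. If $n\ge1$, then (10) gives
$$\|\widehat\Theta-\Theta\|_F\le L^{2h}\sqrt{Md}+2\kappa\sqrt{2k}\,\lambda,$$
which proves the second claim. If $n=0$, then $T\le C_L\ell^2$, and the first estimator suffices. ∎

## 7 Proof of Theorem 3

Each system will contain about $k/2$ unknown signs, visible only through a block of output coordinates. The outputs also receive an interfering signal, whose coefficients are sums of parities. Few basis matrices suffice to produce these coefficients. Nevertheless, an efficient estimator cannot distinguish them from independent random coefficients, which would conceal the signs.

Throughout, $d$ is large and $\ell=\log d$. Fix $\alpha$ with $1/\rho<\alpha<2-\gamma$, and set
$$
n=\lceil\ell^\alpha\rceil,\qquad r=\lceil4\sqrt{n\log G}\rceil,\qquad D=(n+1)^r,\qquad
\tau=\Big\lceil\frac{(\mu+10)\ell}{\log\min\{L,2\}}\Big\rceil ,
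$$
$$
T_*=\tau+r+T/G,\qquad k_0=\lfloor k/2\rfloor,\qquad q=\lceil k/T_*\rceil,\qquad \varepsilon^2=\frac1{2T_*},
$$
$$
J=2T,\qquad K=\lceil G\ell^7\rceil,\qquad \delta=\ell^{-3}T^{-1/2}.
$$
Since $\alpha+\gamma<2$, we have $r=o(\ell)$ and $D=d^{o(1)}$. Since $\alpha\rho>1$, the quantity $\exp(n^\rho)$ exceeds every power of $d$. Also $\min\{L,2\}^\tau\ge Md^{10}$, and $T\le kG$ implies $qJ\le4kG$.

Call the elements of $\mathcal I=[q]\times[J]\times[3K]\times[\tau]$ *slots*. There are at most $d^3$ of them. For a sign array $\psi\in\{\pm1\}^{\mathcal I}$, define the $q\times J$ matrix
$$
F(\psi)_{ij}=\delta\sum_{u=1}^{3K}\sum_{v=1}^{\tau}2^{-v}\psi_{ijuv}. \tag{11}
$$
Draw a secret $s_\iota\subseteq[n]$ for each slot $\iota$. Draw $a_m\in\{\pm1\}^n$ and $\sigma_m\in\{\pm1\}^{k_0}$ for each system. All draws are independent and uniform. Put
$$F_m=F\big((\chi_{s_\iota}(a_m))_{\iota\in\mathcal I}\big),\qquad \bar a_m=(1,a_m)/\sqrt{n+1}.$$

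### 7.1 Representing Parities with Few Basis Matrices

**Lemma 1.** *For every realization of the draws, there are matrices $E_1,\dots,E_M\in\mathbb R^{q\times JD}$, spanning a space of dimension at most $k/4$, such that $\|E_m\|_F\le d^2$ and*
$$E_m(g\otimes\bar a_m^{\otimes r})=F_mg\qquad\text{for all }g\in\mathbb R^J .$$

*Proof.* For $s\subseteq[n]$ and $\omega\in\{\pm1\}^n$, put $N(a)=\sum_{i\in s}(1-a[i]\omega[i])/2$ and $N_0=\lceil(|s|-r)/2\rceil$. The polynomial
$$
P_{s,\omega}(a)=\chi_s(\omega)(-1)^{N_0}\sum_{j=0}^r(-2)^j\binom{N(a)-N_0}{j}
$$
has degree at most $r$. By the binomial theorem, it equals $\chi_s(\omega)(-1)^{N(a)}=\chi_s(a)$ whenever $0\le N(a)-N_0\le r$. For fixed $a$ and uniform $\omega$, the variable $N(a)$ is $\mathrm{Bin}(|s|,1/2)$. Hoeffding's inequality gives
$$
\mathbb P_\omega\big(P_{s,\omega}(a)\ne\chi_s(a)\big)\le2e^{-r^2/(2n)}\le2G^{-8}. \tag{12}
$$

On the cube, $|N(a)-N_0|\le n$, so $|P_{s,\omega}|\le\sum_{j\le r}(2n)^j\le D^2$. By Parseval's identity, the coefficients of its multilinear expansion have Euclidean norm at most $D^2$. Each monomial of degree at most $r$ is $\sqrt D$ times a coordinate of $\bar a^{\otimes r}$. Hence
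$$P_{s,\omega}(a)=\langle c_{s,\omega},\bar a^{\otimes r}\rangle,\qquad\|c_{s,\omega}\|\le D^3 .$$

Partition $[q]\times[J]$ into at most $1+4k/G$ groups, each with at most $\lceil G^2\rceil$ entries. A group involves at most $G^4$ slots. Say that $\omega$ *serves* system $m$ in a group if $P_{s_\iota,\omega}(a_m)=\chi_{s_\iota}(a_m)$ for all slots of the group. By (12), a uniform $\omega$ serves any given system with probability at least $1/2$. Choose repeatedly an $\omega$ serving half of the remaining systems. This yields, for each group, a list of at most $1+\log_2M$ vectors that together serve all systems.

For each group and each $\omega$ on its list, form a $q\times JD$ matrix. Its $(i,j)$ block of length $D$ is $\delta\sum_{u,v}2^{-v}c_{s_{ijuv},\omega}'$ if $(i,j)$ is in the group, and zero otherwise. Let $E_m$ be the sum, over groups, of one such matrix whose $\omega$ serves $m$. The claimed identity holds, and $\|E_m\|_F\le3KD^3\sqrt{qJ}\le d^2$. The number of matrices formed is at most $(1+\log_2M)(1+4k/G)\le k/4$. ∎

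### 7.2 Construction of the Systems

Assign the columns of $B_m\in\mathbb R^{q\times k_0}$ cyclically to its rows. Column $j$ has the entry $\varepsilon\sigma_m[j]$ in its assigned row and zeros elsewhere. Then $\|B_m\|^2\le\varepsilon^2\lceil k_0/q\rceil\le1/2$.

The state has blocks $w\in\mathbb R^{k_0}$, $y\in\mathbb R^q$ and $z_0,\dots,z_{\tau+r}$. The block $z_i$ has dimension $J$ for $i\le\tau$, and $J(n+1)^{i-\tau}$ for $i>\tau$. The total dimension is at most $2k+J(\tau+2D)\le d$, and unused coordinates are pure noise. With $\Lambda^2=\sum_{i=0}^\tau L^{2i}$, define $A_m$ by the noiseless update
$$
\begin{aligned}
w^+&=0,\qquad z_0^+=0,\\
z_i^+&=Lz_{i-1} &&(1\le i\le\tau),\\
z_i^+&=z_{i-1}\otimes\bar a_m &&(\tau<i\le\tau+r),\\
y^+&=B_mw+\Lambda^{-1}E_mz_{\tau+r}.
\end{aligned} \tag{13}
$$

Different blocks read disjoint sets of coordinates, tensoring with $\bar a_m$ is an isometry, and the last map has norm at most $1$. Hence $\|A_m\|=L$. The matrix $A_m$ is affine in $(a_m,\sigma_m,E_m)$, so the collection spans at most $1+n+k_0+k/4\le k$ dimensions. Finally, $A_m^{\tau+r+2}=0$. Every realization thus has the structure required by the theorem. Let $\mathsf P$ be the joint law of the signs $(\sigma_m)$ and the trajectories.

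For system $m$, put $g_m(t)=z_\tau(t-r)/\Lambda$, with $g_m(t)=0$ for $t\le r$. Writing $\eta^{(i)}$ for the noise in block $z_i$, we have
$$z_\tau(t)=\sum_{i=0}^{\min\{\tau,t-1\}}L^i\eta^{(\tau-i)}(t-i).$$
Different times involve disjoint noise variables. So the $g_m(t)$ are independent $N(0,c_t^2I_J)$ vectors, independent of $w$, where $c_t\le1$ and $c_t=1$ for $t>\tau+r$.

Unrolling the tensor layers gives
$$z_{\tau+r}(t)=\Lambda g_m(t)\otimes\bar a_m^{\otimes r}+e_m(t).$$
Given the parameters, $e_m(t)$ is centered with covariance at most $rI$. By Lemma 1, the output equation differs only by the term $\Lambda^{-1}E_me_m(t)$ from
$$
y(t+1)=B_mw(t)+F_mg_m(t)+\xi_m(t+1), \tag{14}
$$
where $\xi_m$ is the output noise. Let $\mathsf P_0$ be the law obtained by using (14). The outputs feed into no coordinate, so the Gaussian shift formula gives
$$
\mathrm{KL}(\mathsf P\,\|\,\mathsf P_0)\le MTrd^4/\Lambda^2=o(1). \tag{15}
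$$

### 7.3 Replacing Parities by Random Signs

Define $\mathsf P_1$ like $\mathsf P_0$, but with $F_m=F(\psi_m)$ for uniform sign arrays $\psi_m$, independent of each other and of everything else.

**Lemma 2.** *For every efficiently computable statistic $\Psi\in[0,1]$ of the signs and trajectories, $|\mathbb E_{\mathsf P_0}\Psi-\mathbb E_{\mathsf P_1}\Psi|=o(1)$.*

*Proof.* Replace the parities by independent signs one slot at a time, in all systems simultaneously. Consider the two consecutive laws that differ at slot $(i,j,u,v)$. We simulate them from pairs $(a_m,b_m)_{m\in[M]}$ that are either LPN samples or uniform.

Draw the secrets or signs of all other slots, and all $\sigma_m$. Then generate every state coordinate except $y[i]$. This needs $a_m$, but neither $E_m$ nor the secret of the present slot. To complete system $m$, we must add to known terms a vector with law
$$N(\chi h_m,I_T),\qquad h_m=\delta2^{-v}\big(g_m(t)[j]\big)_{0\le t<T},$$
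where $\chi$ is its sign in the present slot. The component orthogonal to $h_m$ is pure noise. It remains to generate $N(\chi\lambda,1)$ for the known value $\lambda=\|h_m\|$.

If $Y\sim N(\chi\lambda,1)$, then the law of $|Y|$ does not depend on $\chi$, and $\mathbb E[\operatorname{sign}Y\mid |Y|]=\chi\tanh(\lambda|Y|)$. So draw $X\sim N(\lambda,1)$, then a sign $e'$ with conditional mean $\min\{1,2\tanh(\lambda|X|)\}$, and output $|X|b_me'$.

If $b_m$ is uniform, the output has exactly the required law for a uniform $\chi$. If $b_m$ is an LPN label, its conditional mean is $\chi/2$. The output sign then has the required conditional law whenever $\lambda|X|\le1/2$. Except with probability $2(T+1)e^{-\ell^2/2}$, we have $\max_t|g_m(t)[j]|\le\ell$ and $|X-\lambda|\le\ell$. These inequalities give $\lambda\le\ell^{-2}$ and $\lambda|X|\le1/2$.

The simulation therefore has total variation error $d^{-\omega(1)}$ over all systems. Every state coordinate has a bounded density, so polynomially many extra bits of precision make rounding errors equally negligible. Accepting with probability $\Psi$ gives a distinguisher of size $d^{O(1)}\le\exp(n^\rho)$. By Assumption 3, each replacement changes $\mathbb E\Psi$ by $d^{-\omega(1)}$. There are at most $d^3$ replacements. ∎

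The same output noise hides each parity in turn. This allows the total interference to be much larger than the noise.

### 7.4 Estimation Error under Random Signs

**Lemma 3.** *Under $\mathsf P_1$, every estimate $\widehat\sigma\in[-1,1]$ of $\sigma_m[j]$ based on the trajectories has mean squared error at least $1/2-o(1)$, uniformly in $m$ and $j$.*

*Proof.* Extend the sum over $v$ in (11) to infinity, using further independent signs. Each entry changes by at most $3K2^{-\tau}$. The KL divergence between the resulting laws is at most $MTqJ(3K2^{-\tau})^2=o(1)$, so we may use the extended model.

The entries of $F_m$ are now independent, and each is $\delta$ times a sum of $3K$ independent uniform variables on $[-1,1]$. A sum of three such variables has finite Fisher information. Indeed, its density is positive and continuously differentiable on $(-3,3)$, and equals $(3-|x|)^2/16$ near the endpoints. By (F3), each entry has Fisher information at most $C/(K\delta^2)\le T/G$.

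Let $\sigma=\sigma_m[j]$, and let $i$ be the row assigned to column $j$. Reveal all underlying variables except $\sigma$, row $i$ of $F_m$, denoted $f$, and the noise $\xi$ of that output coordinate. The remaining informative observations are
$$
\varepsilon\sigma w(t)[j]+\langle f,g_m(t)\rangle+\xi(t+1),\qquad1\le t<T. \tag{16}
$$
Write $g_m(t)=c_t\tilde g(t)$ with independent standard Gaussian vectors $\tilde g(t)$, which we also reveal. Let $\pi\in\mathbb R^J$ be the minimum-norm solution of
$$\langle\pi,\tilde g(t)\rangle=\varepsilon w(t)[j]\,\mathbf 1\{t>\tau+r\},\qquad1\le t<T .$$
By (F4), $\mathbb E\|\pi\|^2\le\varepsilon^2(T-1)/(J-T)\le\varepsilon^2$. Also put $\zeta(t+1)=\varepsilon w(t)[j]\,\mathbf 1\{t\le\tau+r\}$, so that $\mathbb E\|\zeta\|^2\le\varepsilon^2(\tau+r)$.

The observations (16) equal $\langle f+\sigma\pi,g_m(t)\rangle+(\xi+\sigma\zeta)(t+1)$. They are therefore a function of $(f,\xi)+\sigma(\pi,\zeta)$. Apply Lemma 5 conditionally and average. The mean squared error is at least $1-\varepsilon^2(T/G+\tau+r)=1/2$. ∎

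### 7.5 Completing the Proof

Given an efficient estimator, take its estimate of the entry $\varepsilon\sigma_m[j]$, divide by $\varepsilon$, and clip to $[-1,1]$. Call the result $\widehat\sigma_m[j]$, and put
$$\Psi=\frac1{4Mk_0}\sum_{m,j}\big(\widehat\sigma_m[j]-\sigma_m[j]\big)^2\in[0,1].$$
Lemma 3 gives $\mathbb E_{\mathsf P_1}\Psi\ge1/8-o(1)$. Lemma 2, (15) and Pinsker's inequality transfer this bound to $\mathsf P$. Under $\mathsf P$ we have $\mathrm{Err}\ge4k_0\varepsilon^2\Psi$, and so
$$\mathbb E\,\mathrm{Err}\ge\big(\tfrac18-o(1)\big)\,k/T_* .$$
Some realization of (13) has at least this risk. Since $T_*\le C_{L,\mu}\log d+T/G$, this proves (6). ∎

## 8 Auxiliary Probabilistic Inequalities

The functional $|\cdot|_*$ in (7) is monotone, positively homogeneous and subadditive, by convexity of the exponential. It does not increase under conditional expectation. A deterministic bound on its conditional version also bounds it unconditionally. If $|Z|_*\le a$, then $\mathbb EZ\le ap$ and $\mathbb P\big(Z>a(p+\log(1/\delta))\big)\le\delta$.

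The Fisher information of a density $f$ with absolutely continuous square root is $4\int(\frac{d}{dx}\sqrt f)^2$. The next two lemmas are proved in the appendix.

**Lemma 4 (Polynomial Gaussian chaos).** *Let $g\sim N(0,I_N)$. Let $f:\mathbb R^p\to\mathbb R^N$ and $K:\mathbb R^p\to\mathbb R^{N\times N}$ be polynomial maps of degree at most $8$. If $b>0$ and $\|K(\theta)\|\le b$ on a set $\Omega\subseteq\mathbb R^p$, then*
$$
\Big|\sup_{\theta\in\Omega}\Big\{\langle g,f\rangle+g'Kg-\operatorname{tr}K-\frac{\|f\|^2+\|K\|_F^2}{b}\Big\}\Big|_*\le Cb .
$$
*The constant depends neither on $N$ nor on the coefficients of the polynomials.*

**Lemma 5 (Estimating a sign).** *Let $X$ have independent coordinates with Fisher informations $I_j$. Let $\sigma$ be an independent uniform sign and $v$ a fixed vector. Every estimate based on $X+\sigma v$ satisfies*
$$\mathbb E(\widehat\sigma-\sigma)^2\ge1-\sum_jI_jv[j]^2 .$$

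We also use the following standard facts.

- **(F1)** A centered quadratic polynomial in Gaussian variables, with variance at most $v^2$, exceeds $uv$ in magnitude with probability at most $2e^{-cu}$ [24].
- **(F2)** Independent positive semidefinite $N\times N$ matrices with $\|X_m\|\le b$ satisfy $\mathbb P(\|\sum X_m\|\ge u)\le N2^{-u/b}$ for $u\ge2e\|\sum\mathbb EX_m\|$ [25].
- **(F3)** A sum of $K$ independent copies of a variable with Fisher information $I$ has Fisher information at most $I/K$ (Stam's inequality; see [26]).
- **(F4)** A standard Gaussian $a\times b$ matrix $Y$ with $b>a+1$ satisfies $\mathbb E(YY')^{-1}=I/(b-a-1)$ (the inverse Wishart mean).
- **(F5)** Sets defined by the sign of a polynomial of degree at most $r$ in $p$ parameters form a class of VC dimension at most $Cp\log(2r)$ [23].
- **(F6)** In a class of VC dimension at most $V$, with $V\geq1$, a family whose pairwise symmetric differences have probability at least $u\in(0,1]$ has at most $(2/u)^{CV}$ members [24].

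## 9 Concluding Remarks

With Gaussian noise and bounded operator norm, the minimax error of joint learning is determined by a parameter count at every trajectory length. Whether that error can be approached efficiently depends on the norm bound. It can be for strict contractions. Under LPN it cannot be once any fixed amount of expansion is allowed, even when all eigenvalues are zero.

Several cases remain open. The factor $G$ in Theorem 3 exceeds every power of $\log d$ but is smaller than every power of $d$, and we do not know whether the gap can be polynomial in $d$. We also do not settle the computational question at $L=1$, or for bounded $k$ when $L>1$. Extending Theorem 1 to noise of unknown law would require a different argument.

## Appendix: Proofs of Auxiliary Results

**Proof of Lemma 4.** *Linear part.* Let $f$ have degree at most $16$, and let $U$ be the set of vectors $f(\theta)/\|f(\theta)\|$ with $f(\theta)\ne0$. By (F5), the halfspaces $\{g:\langle g,u\rangle>0\}$, for $u\in U$, have VC dimension at most $Cp$. The Gaussian measure of the symmetric difference of two of them is the angle between their normals divided by $\pi$. By (F6), $U$ has Euclidean $\epsilon$-covering number at most $(2\pi/\epsilon)^{Cp}$ for $\epsilon\le 2$.

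Dudley's entropy integral [24] shows that $V=\sup_{u\in U\cup\{0\}}\langle g,u\rangle$ has mean at most $C\sqrt p$. As $V$ is $1$-Lipschitz in $g$, Gaussian concentration gives $|V^2|_*\le C$. Since $\langle g,f\rangle-\lambda\|f\|^2\le V^2/(4\lambda)$, for every $\lambda>0$ we obtain
$$
\Big|\sup_\theta\big\{\langle g,f\rangle-\lambda\|f\|^2\big\}\Big|_*\le C/\lambda. \tag{17}
$$

*Decoupling.* Let $S(\theta)$ be symmetric, bounded on $\Omega$, and polynomial of degree at most $16$. Let $a(\theta)\ge0$ be continuous. For an independent copy $\tilde g$ of $g$,
$$g'Sg-\operatorname{tr}S=\mathbb E[g'Sg-\tilde g'S\tilde g\mid g]=\mathbb E[2\xi'S\zeta\mid g].$$
Here $\xi=(g-\tilde g)/\sqrt2$ and $\zeta=(g+\tilde g)/\sqrt2$ are independent standard Gaussian vectors. Apply Jensen's inequality, and then (17) conditionally on $\zeta$. This gives
$$
\Big|\sup_\Omega\{g'Sg-\operatorname{tr}S-a\}\Big|_*\le\frac C\lambda+\Big|\sup_\Omega\{\lambda\|S\zeta\|^2-a\}\Big|_* . \tag{18}
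$$

*Quadratic part.* Symmetrizing $K$ preserves its quadratic form and trace and increases neither norm. So assume $K$ is symmetric. Let
$$Y=\sup_\Omega\{\|Kg\|^2-2\|K\|_F^2\}.$$
Since $Y\le b^2\|g\|^2$, the quantity $|Y|_*$ is finite. Use (18) with $S=K^2$, $a=\|K\|_F^2$ and $\lambda=1/(2b^2)$. As $\|K^2\zeta\|\le b\|K\zeta\|$, we get $|Y|_*\le Cb^2+|Y|_*/2$. Hence $|Y|_*\le Cb^2$.

Use (18) again with $S=K$, $a=\|K\|_F^2/b$ and $\lambda=1/(2b)$. Its right side is at most $Cb+|Y|_*/(2b)\le Cb$. Adding (17) with $\lambda=1/b$ proves the lemma. ∎

**Proof of Lemma 5.** Let $f_j$ be the density of $X[j]$. The $L^2$ distance between the translates of $\sqrt{f_j}$ by $\pm v[j]$ is at most $|v[j]|\sqrt{I_j}$. Their inner product is thus at least $1-I_jv[j]^2/2$. By independence, the densities $f_\pm$ of $X\pm v$ satisfy
$$h:=\int\sqrt{f_+f_-}\ge1-\tfrac12\sum_jI_jv[j]^2 .$$
The minimum mean squared error equals $2\int f_+f_-/(f_++f_-)$. By the Cauchy–Schwarz inequality, this is at least $h^2\ge2h-1$. ∎
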